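\documentclass{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent\textbf{Keywords:}\enspace#1}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\hbl}{\hat{\bm{\ell}}}
\newcommand{\hbL}{\widehat{\bm{L}}}

\begin{document}

\title{A Short Proof of the Semi-Bandit Regret Bound for Geometric Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the theorem of Neu and Bart\'ok (2013) that Follow-the-Perturbed-Leader (FPL) with Geometric Resampling has expected regret at most $3m\sqrt{dT(\log d+1)}$ in combinatorial semi-bandits with $d$ coordinates, actions of size at most $m$, and $T$ rounds. We give a short proof that treats one coordinate at a time. Its tool is the \emph{margin} of a coordinate, the amount by which the optimal loss grows when that coordinate is forbidden. A deterministic inequality about margins separates the coordinates, and what remains is to sum a geometric series. The proof uses no change of measure, no derivatives and no information about the joint law of the resampling counters. It covers all parameter values and non-oblivious environments, and it yields the constants stated in 2013, including one that is doubled in the journal version. The full-information bound follows from the same argument.
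\keywords{Follow-the-perturbed-leader, geometric resampling, semi-bandit feedback, online combinatorial optimization}
\end{abstract}

\section{Introduction}
This paper concerns online combinatorial optimization with semi-bandit feedback, the repeated game shown in Figure~\ref{fig:protocol}. A learner is given a nonempty set $\Sw\subseteq\{0,1\}^d$ of \emph{actions}, each with at most $m$ ones, where $1\le m\le d$. In round $t$ it picks a random action $\bV_t\in\Sw$ and pays $\bV_t^\top\bl_t$. The environment is \emph{non-oblivious}: it may base the loss vector $\bl_t\in[0,1]^d$ on everything that happened before round $t$. The learner aims to keep small its total expected \emph{regret}
\[
R_T=\max_{\bv\in\Sw}\E\left[\sum_{t=1}^T(\bV_t-\bv)^\top\bl_t\right].
\]

\begin{figure}[t]
\fbox{\begin{minipage}{.96\textwidth}
\textbf{Given}: action set $\Sw\subseteq\{0,1\}^d$, horizon $T$.\\
\textbf{In each round $t=1,\dots,T$:}
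\begin{enumerate}
\item Knowing the past, the environment fixes a hidden vector $\bl_t\in[0,1]^d$.
\item Using fresh randomness, the learner picks $\bV_t\in\Sw$ and pays $\bV_t^\top\bl_t$.
\item The learner is shown $\ell_{t,j}$ for those $j$ with $V_{t,j}=1$.
\end{enumerate}
\end{minipage}}
\caption{The semi-bandit game.}\label{fig:protocol}
\end{figure}

The minimax regret of this game is of order $\sqrt{mdT}$ and is attained by mirror descent \citep{ABL14}. The Follow-the-Perturbed-Leader (FPL) method of \citet{Han57} and \citet{KV05} has the advantage that it only needs to minimize linear functions over $\Sw$. \citet{NB13} made it efficient under semi-bandit feedback by introducing a loss estimator called Geometric Resampling (GR), and their main theorem bounds the resulting regret by $O(m\sqrt{dT\log d})$. Much later, heavy-tailed perturbations were shown to give the minimax rate for $m$-sets \citep{CLKH26} and for matroids \citep{CH26}, and adaptive perturbations were shown to give $\sqrt T$ regret under full bandit feedback \citep{Wei26}. These results concern other algorithms and have considerably longer proofs.

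We know of two routes to the $O(m\sqrt{dT\log d})$ bound for general action sets. The first is that of \citet{NB13}, reused by \citet{NV14} and revised in the journal version \citep{NB16}. Besides the be-the-leader lemma and a computation of the bias of GR, it has three steps:
\begin{itemize}
\item For each action, the loss estimate is restricted to the support of that action, and a comparison lemma relates the leaders before and after the restriction.
\item A change of variables in a $d$-dimensional integral bounds how fast the probability of each action can fall.
\item The resulting quadratic form, which contains products of dependent resampling counters, is bounded in expectation. This step is delicate: see Section~\ref{sec:constant}.
\end{itemize}
The second route follows the smoothing approach of \citet{ALST14,ALT15} and regards FPL as mirror descent. \citet[Chapter~30]{LS20} carry it out for a variant with Laplace perturbations by estimating the Hessian of a smoothed potential. This again leads to a quadratic form in the loss estimates.

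We show that the coordinates can be separated \emph{before any expectation is taken}, by a deterministic inequality (Lemma~\ref{lem:split}). The three steps above, and the Hessian, then give way to a tail bound for a single exponential variable (Lemma~\ref{lem:tail}). The bias and stability terms come out of one sum, displayed in~\eqref{eq:series}. The proof relies on no outside result.

\section{Measuring stability by margins}\label{sec:margins}
The idea is easiest to see for $d$-armed bandits, where $\Sw$ consists of the basis vectors. Suppose that arm $j$ has the smallest total loss and leads the runner-up by $g$. If a nonnegative vector $\bx$ is added to the totals, the smallest total grows by at least $\min\{x_j,g\}$. Thus the leader's loss can be charged to the growth of the optimum, up to the size of its lead.

For a general action set, we give each coordinate its own lead. For $\by\in\real^d$ let
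\[
\phi(\by)=\min_{\bv\in\Sw}\bv^\top\by
\qquad\text{and}\qquad
g_j(\by)=\min_{\bv\in\Sw:\,v_j=0}\bv^\top\by-\phi(\by),
\]
where a minimum over the empty set is $+\infty$. We call $g_j(\by)\in[0,\infty]$ the \emph{margin} of coordinate $j$. A competing action may avoid as many as $m$ coordinates of the leader while making up the lead only once. We therefore allow each coordinate a $1/m$ share of its margin, and charge $\min\{x_j,g_j(\by)/m\}$ to the growth of $\phi$. It turns out that these charges can simply be added up, and that the perturbations make the margins large enough for little to remain uncharged.

\section{A short analysis for learning with semi-bandit feedback}\label{sec:main}
Algorithm~\ref{alg} is the method of \citet[Section~3]{NB13}. A \emph{perturbation} is a vector of $d$ independent exponential variables with rate $\eta$, and a \emph{leader at} $\by$ is a minimizer of $\bv^\top\by$ over $\Sw$, with ties broken by a fixed rule. An implementation may stop resampling once all coordinates of $\bV_t$ have reappeared, as this does not change the estimates.

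\begin{algorithm}[t]
\caption{FPL with GR \citep{NB13}}\label{alg}
\textbf{Input}: $\Sw$, rate $\eta>0$, integer cap $M\ge1$. Set $\hbL_0=\bm 0$\;
\For{$t=1,\dots,T$}{
Draw independent perturbations $\bZ_t,\bZ_t'(1),\dots,\bZ_t'(M)$\;
Play the leader $\bV_t$ at $\hbL_{t-1}-\bZ_t$\;
For $n=1,\dots,M$, let $\bV_t'(n)$ be the leader at $\hbL_{t-1}-\bZ_t'(n)$\;
For each $j$, let $K_{t,j}=\min\bigl(\{n:V'_{t,j}(n)=1\}\cup\{M\}\bigr)$\;
Set $\hat\ell_{t,j}=K_{t,j}V_{t,j}\ell_{t,j}$ for each $j$, and $\hbL_t=\hbL_{t-1}+\hbl_t$\;
}
\end{algorithm}

We write $\Prob_t$ and $\E_t$ for probability and expectation given $\bl_t$ and everything that happened before round $t$, including the learner's internal draws. Let $q_{t,j}=\Prob_t[V_{t,j}=1]$ and $W_{t,j}=K_{t,j}V_{t,j}\in\{0,\dots,M\}$, so that $\hat\ell_{t,j}=W_{t,j}\ell_{t,j}$. For $1\le n\le M$, the event $W_{t,j}\ge n$ says that coordinate $j$ is played and is then missed by $n-1$ independent resamples. Hence
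\begin{equation}\label{eq:W}
\Prob_t[W_{t,j}\ge n]=q_{t,j}(1-q_{t,j})^{n-1}.
\end{equation}
This is all that we use about GR. Summing it over $n$ gives $\E_t[W_{t,j}]\le1$, and so $\E_t[\hat\ell_{t,j}]\le\ell_{t,j}$. Our first lemma gives a similar formula, as a lower bound, for the tail of a margin.

\begin{lemma}\label{lem:tail}
Fix $\bL\in\real^d$, let $\bZ$ be a perturbation, and let $\bV$ be the leader at $\bL-\bZ$. For every $j$ and every $s\ge0$,
\[
\Prob[g_j(\bL-\bZ)\ge s]\ge e^{-\eta s}\,\Prob[V_j=1].
\]
\end{lemma}
\begin{proof}
We can write
\[
\min_{\bv\in\Sw:\,v_j=0}\bv^\top(\bL-\bZ)-\min_{\bv\in\Sw:\,v_j=1}\bv^\top(\bL-\bZ)=Z_j-\tau,
\]
where $\tau\in[-\infty,\infty]$ depends only on the other coordinates of $\bZ$. Then $V_j=1$ implies $Z_j\ge\tau$, and $Z_j\ge\tau+s$ implies $g_j(\bL-\bZ)\ge s$. Since $\Prob[Z_j\ge z]=\min\{1,e^{-\eta z}\}$, conditioning on $\tau$ gives $\Prob[Z_j\ge\tau+s]\ge e^{-\eta s}\,\Prob[Z_j\ge\tau]$.\qed
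\end{proof}

We can now prove Theorem~1 of \citet{NB13}.

\begin{theorem}\label{thm:main}
For every $\eta>0$, every integer $M\ge1$ and every non-oblivious environment, Algorithm~\ref{alg} has regret
\[
R_T\le\frac{m(\log d+1)}{\eta}+\eta mdT+\frac{dT}{eM}.
\]
If $\eta=\sqrt{(\log d+1)/(dT)}$ and $M\ge\sqrt{dT}/(em\sqrt{\log d+1})$, then
\[
R_T\le3m\sqrt{dT(\log d+1)}.
\]
Both statements also hold with $\log(d/m)$ in place of $\log d$ throughout.
\end{theorem}

Several ingredients of the argument are borrowed. The potential $\Phi$ below is that of \citet{ALST14}, and telescoping it is a form of the be-the-leader argument. For experts, Lemma~\ref{lem:tail} is the memorylessness argument of \citet{KV05}. The threshold $\tau$ for general set systems comes from the isolation lemma of \citet{MVV87}; see also \citet{BV04}. \citet{DHLSSV20} and \citet{SN20} analyze full-information FPL by varying one noise coordinate at a time. The estimate of the truncation error by $1/(eM)$ is due to \citet{NB13}, and the $\log(d/m)$ refinement appears in \citet{NB16}. What we have not seen before is the use of Lemma~\ref{lem:split} to separate the coordinates, and the resulting computation~\eqref{eq:series}.

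\begin{proof}
Let $\bZ$ be a perturbation independent of the whole game, and for $\bL\in\real^d$ define $\Phi(\bL)=\E[\phi(\bL-\bZ)]$. Put $G_{t,j}=g_j(\hbL_{t-1}-\bZ)$. Lemma~\ref{lem:split} below states that $\phi(\by+\bx)-\phi(\by)\ge\sum_j\min\{x_j,g_j(\by)/m\}$. Applying it to $\by=\hbL_{t-1}-\bZ$ and $\bx=\hbl_t$, and using $0\le\ell_{t,j}\le1$, we get
\begin{equation}\label{eq:step}
\E_t\bigl[\Phi(\hbL_t)\bigr]-\Phi(\hbL_{t-1})\ge\sum_{j=1}^d\ell_{t,j}\,\E_t\bigl[\min\{W_{t,j},G_{t,j}/m\}\bigr].
\end{equation}
Fix $j$ and write $q=q_{t,j}$. Under $\Prob_t$, the variables $W_{t,j}$ and $G_{t,j}$ are independent, because the first is a function of the learner's draws in round $t$ and the second is a function of $\bZ$. Every $X\ge0$ satisfies $\E[X]\ge\sum_{n=1}^M\Prob[X\ge n]$, so
\begin{equation}\label{eq:series}
\begin{split}
\E_t\bigl[\min\{W_{t,j},G_{t,j}/m\}\bigr]
&\ge\sum_{n=1}^M\Prob_t[W_{t,j}\ge n]\;\Prob_t[G_{t,j}\ge mn]\\
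&\ge\sum_{n=1}^Mq^2(1-q)^{n-1}(1-\eta mn)\\
&\ge q-q(1-q)^M-\eta m.
\end{split}
\end{equation}
The second line uses \eqref{eq:W}, Lemma~\ref{lem:tail} and $e^{-x}\ge1-x$. The third uses $\sum_{n\ge1}nq^2(1-q)^{n-1}\le1$, which is an equality unless $q=0$. Note also that $q(1-q)^M\le qe^{-Mq}\le1/(eM)$.

Insert these bounds into \eqref{eq:step}, use $\sum_jq_{t,j}\ell_{t,j}=\E_t[\bV_t^\top\bl_t]$ and $\sum_j\ell_{t,j}\le d$, take expectations, and sum over $t$. This gives
\begin{equation}\label{eq:sum}
\E\left[\sum_{t=1}^T\bV_t^\top\bl_t\right]\le\E\bigl[\Phi(\hbL_T)\bigr]-\Phi(\bm0)+\eta mdT+\frac{dT}{eM}.
\end{equation}

It remains to bound the two values of $\Phi$. Since $\bZ\ge0$ and $\E_t[\hat\ell_{t,j}]\le\ell_{t,j}$, every fixed $\bv\in\Sw$ satisfies
\[
\E\bigl[\Phi(\hbL_T)\bigr]\le\E\bigl[\bv^\top\hbL_T\bigr]\le\E\left[\sum_{t=1}^T\bv^\top\bl_t\right].
\]
With $a=\log(d/m)/\eta\ge0$, we have $\bv^\top\bZ\le ma+\sum_j(Z_j-a)^+$ for all $\bv\in\Sw$, so
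\begin{equation}\label{eq:init}
-\Phi(\bm0)=\E\Bigl[\max_{\bv\in\Sw}\bv^\top\bZ\Bigr]\le ma+\frac{de^{-\eta a}}{\eta}=\frac{m(\log(d/m)+1)}{\eta}.
\end{equation}
Substituting into \eqref{eq:sum} proves the first bound with $\log(d/m)$, and hence with $\log d$. Under the stated tuning, each of its three terms is at most one third of the second bound.\qed
\end{proof}

We now supply the deterministic inequality used in \eqref{eq:step}.

\begin{lemma}\label{lem:split}
For all $\bx,\by\in\real^d$,
\[
\phi(\by+\bx)-\phi(\by)\ge\sum_{j=1}^d\min\{x_j,\,g_j(\by)/m\}.
\]
\end{lemma}
\begin{proof}
Margins vanish outside the support of the leader at $\by$, so at most $m$ of them are nonzero. For any $\bv\in\Sw$, the nonnegative number $\bv^\top\by-\phi(\by)$ is at least $g_j(\by)$ whenever $v_j=0$. It is therefore at least $1/m$ times the sum of these margins, and
\[
\bv^\top(\by+\bx)-\phi(\by)\ge\sum_{j:\,v_j=0}\frac{g_j(\by)}{m}+\sum_{j:\,v_j=1}x_j\ge\sum_{j=1}^d\min\{x_j,\,g_j(\by)/m\}.
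\]
Now minimize over $\bv$.\qed
\end{proof}

\subsection{The constant in the second term}\label{sec:constant}
The term $\eta mdT$ is the one stated by \citet{NB13}, but the argument in the arXiv version of May 2013 does not quite establish it. That argument bounds $\E_t[(\widetilde\bV^\top\hbl_t)^2]$ by $md$, where $\widetilde\bV$ is a conditionally independent copy of $\bV_t$. In doing so, it averages over a counter on which another factor also depends. To see that the bound can fail, let $\Sw$ consist of the basis vectors, and take $t=1$ and $\bl_1=(1,\dots,1)$. Then $q_{1,j}=1/d$, and
\[
\E\bigl[(\widetilde\bV^\top\hbl_1)^2\bigr]=\sum_{j=1}^dq_{1,j}^2\,\E\bigl[K_{1,j}^2\bigr]\longrightarrow\sum_{j=1}^d(2-q_{1,j})=2d-1
\]
as $M\to\infty$, which exceeds $md=d$ when $d\ge2$. Theorem~1 of \citet{NB16} has $2\eta mdT$ as its second term, and $3m\sqrt{2dT(\log(d/m)+1)}$ as its tuned bound.

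Theorem~\ref{thm:main} shows that the original statement is nevertheless true, and it implies the journal statement as well. The saving occurs in \eqref{eq:series}. There the $n$th unit of a weight $W$ incurs an error proportional to $n$, so the total is proportional to $W(W+1)/2$. The be-the-leader comparison charges every unit at the final value $W$, for a total of $W^2$.

\section{The same argument for learning with full information}
Suppose now that $\bl_t$ is revealed after each round, and that the learner plays the leader at $\bL_{t-1}-\bZ_t$, where $\bL_t=\sum_{s\le t}\bl_s$. Replacing the weights $W_{t,j}$ by $1$ recovers Theorem~3 of \citet{NB13}.

\begin{theorem}
Write $C_T=\sum_{t=1}^T\E[\bV_t^\top\bl_t]$. With full information, FPL has regret
\[
R_T\le\frac{m(\log d+1)}{\eta}+\eta mC_T
\]
in every non-oblivious environment. If $\eta=\sqrt{(\log d+1)/(mT)}$, then $R_T\le2m^{3/2}\sqrt{T(\log d+1)}$.
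\end{theorem}
\begin{proof}
By Lemma~\ref{lem:split} and then Lemma~\ref{lem:tail},
\[
\Phi(\bL_t)-\Phi(\bL_{t-1})\ge\sum_{j=1}^d\ell_{t,j}\,\Prob_t[g_j(\bL_{t-1}-\bZ)\ge m]\ge(1-\eta m)\,\E_t\bigl[\bV_t^\top\bl_t\bigr].
\]
Take expectations, sum over $t$, and apply $\Phi(\bL_T)\le\bv^\top\bL_T$ and \eqref{eq:init}. The tuned bound follows from $C_T\le mT$.\qed
\end{proof}

\section{Conclusions and open problems}
Once the growth of the perturbed optimum is divided among the coordinates, the regret bound for FPL with GR amounts to comparing a geometric tail with an exponential one. The comparison never uses the density of the perturbations. It applies to any independent integrable $Z_j$ with nonnegative means such that $\Prob[Z_j\ge z+s]\ge e^{-\eta s}\,\Prob[Z_j\ge z]$ for all $z$ and all $s\ge0$. Indeed, this is all that is needed for Lemma~\ref{lem:tail} and for $\Phi(\bL)\le\bv^\top\bL$, so \eqref{eq:sum} gives
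\[
R_T\le\E\Bigl[\max_{\bv\in\Sw}\bv^\top\bZ\Bigr]+\eta mdT+\frac{dT}{eM}.
\]
The bounded hazard rate condition, which \citet{ALT15} introduced for multi-armed bandits, is thus sufficient for arbitrary combinatorial action sets.

The proof does not close the gap to the minimax rate $\sqrt{mdT}$. The factor $m$ in the term $\eta mdT$ enters only through Lemma~\ref{lem:split}, and it cannot be reduced there in general. If $\Sw$ consists of two disjoint actions of size $m$, and $\bx$ is large on the leader and zero elsewhere, the lemma holds with equality. It would be interesting to know whether a sharper inequality for matroids leads to a comparably short proof of the optimal bounds of \citet{CH26}.

\end{document}
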